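# Faster Coordinate Descent for Arbitrary Lipschitz Losses via Tempered Residuals and Multilevel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perekrestenko, Cevher and Jaggi bound the duality gap of coordinate descent for $f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i)$, where $f$ is smooth on $\mathbb R^d$ and each $g_i$ has bounded support. With importance sampling their bound is $\tilde O(n+K)$ iterations, where $K$ is proportional to $1/\varepsilon$. We obtain $\tilde O(n+\sqrt{dK})$ and allow each $\alpha_i$ to be a block of any dimension, so that the dual problem is an arbitrary regularized sum of Lipschitz convex losses. Our first method needs only dual residuals, that is, subgradients of single losses, and accepts adaptive sampling. In particular, it minimizes an average of $n$ convex $1$-Lipschitz functions on the unit ball with $\tilde O(n+\sqrt d/\varepsilon)$ subgradient evaluations. Our second method reaches the same bound with ordinary proximal block steps, improving the accelerated bound $\tilde O(n+\sqrt{nK})$ when $d\ll n$. We also prove a matching lower bound for span methods.

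## 1 Introduction

Coordinate descent (CD) solves large convex problems by changing one variable at a time. Perekrestenko, Cevher and Jaggi (2017) analysed it under adaptive sampling for the template

$$\min_\alpha\ f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i),\qquad A\alpha=\sum_i A_i\alpha_i\in\mathbb R^d .$$

Here $f$ is convex and $1/\beta$-smooth, each conjugate $g_i^*$ is $L_i$-Lipschitz, and each $\alpha_i$ is a scalar. Their main result, Theorem 3.3, gives expected duality gap $\varepsilon$ after $\tilde O(1/p_{\min})+5n^2F^\circ/\varepsilon$ iterations. In this bound $p_{\min}$ is the smallest sampling probability and $F^\circ$ measures the importance-weighted dual residuals. For a mixture of importance and uniform sampling, it becomes $\tilde O(n+K)$ with

$$K:=\frac{S^2}{\beta\varepsilon},\qquad S:=\sum_i L_i\|A_i\| .$$

We let each $\alpha_i$ be a block of any dimension. The dual losses are then arbitrary Lipschitz convex functions on $\mathbb R^d$, with no linear-model structure. For this class, the best worst-case bounds we know are $\tilde O(\min\{n+K,\ nd\})$ with subgradients and $\tilde O(n+\sqrt{nK})$ with proximal block steps. Section 6 gives the references.

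**Contributions.**

- We replace the term $n^2F^\circ/\varepsilon$ by essentially $\sqrt{d\,n^2F^\circ/\varepsilon}$, with $F^\circ$ taken as a uniform bound (Theorem 3.2). This gives $\tilde O(n+\sqrt{dK})$ residual evaluations for arbitrary blocks, without proximal maps.
- When proximal maps are available, we attain $\tilde O(n+\sqrt{dK})$ with steps as cheap as those of accelerated block CD (Theorem 3.6).
- We show that plain CD needs $\Omega(K)$ iterations under every sampling rule, even for $d=2$. We also show that $\sqrt{dK}$ is optimal for span methods (Section 5).

For example, take $d=\sqrt n$ and $K=n^{3/2}$. The earlier bounds are $\tilde O(n^{3/2})$ subgradients or $\tilde O(n^{5/4})$ proximal steps. Both become $\tilde O(n)$.

*Outline:* Section 2 fixes the setting and Section 3 presents the two methods. Section 4 gives applications and costs, Section 5 gives lower bounds, and Section 6 compares with earlier work. The longer proofs are in Appendix A.

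## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. Each $g_i$ is closed, proper and convex. Its conjugate is $L_i$-Lipschitz exactly when its domain lies in the ball of radius $L_i$ (Dünner et al., 2016).

We rescale the blocks so that $L_i=1$, and put $s_i:=\|A_i\|$. Blocks with $s_i=0$ decouple and are removed. We assume $n\ge2$ and $K\ge2$.

### 2.1 The primal-dual setup

The two objectives are

$$\mathcal O_A(\alpha)=f(A\alpha)+\sum_i g_i(\alpha_i),\qquad \mathcal O_B(w)=f^*(w)+\sum_i g_i^*(-A_i^\top w).$$

The duality gap is $G(\alpha,w)=\mathcal O_A(\alpha)+\mathcal O_B(w)$. Fenchel duality gives $\min\mathcal O_A=-\min\mathcal O_B$, so the gap bounds both suboptimalities.

Subgradients of $g_i^*$ do not let us evaluate $g_i$ at arbitrary points. An *iterate* is therefore a pair $(\alpha,y)$ with recorded values $y_i\ge g_i(\alpha_i)$. Given an iterate, define

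$$\Phi=f(A\alpha)+\sum_i y_i-\min\mathcal O_A,$$

$$G_0(w)=f^*(w)+f(A\alpha)-w^\top A\alpha,\qquad G_i(w)=y_i+g_i^*(-A_i^\top w)+w^\top A_i\alpha_i .$$

These functions are nonnegative. The function $G_0$ is $\beta$-strongly convex and vanishes at $\nabla f(A\alpha)$. The sum $\Gamma:=G_0+\sum_{i=1}^n G_i$ satisfies

$$G(\alpha,w)\le\Gamma(w),\qquad \min_w\Gamma(w)=\Phi. \tag{1}$$

### 2.2 Dual residuals

A *residual evaluation* for block $i$ at $w$ returns some $u\in\partial g_i^*(-A_i^\top w)$ together with $g_i(u)$. Equivalently, it returns a value and a subgradient of $g_i^*$. The dual residual is $\kappa_i=u-\alpha_i$, and

$$G_i(w)=y_i-g_i(u)-w^\top A_i\kappa_i .$$

**Definition 2.1.** A sampling rule, which may depend on the whole history, is *$(p_{\min},B)$-coherent* if at every query point $w$ its distribution $p$ satisfies

$$p_i\ge p_{\min}\quad\text{and}\quad \|A_i\kappa_i\|\le Bp_i\qquad\text{whenever }G_i(w)>0 .$$

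For instance, the fixed rule $p_i=\frac1{2n}+\frac{s_i}{2S}$ is $(\frac1{2n},4S)$-coherent.

### 2.3 Coordinate descent

*Plain CD* starts at $0$ and minimizes $\mathcal O_A$ exactly along each sampled coordinate. A *proximal block step* consists of one partial gradient $A_i^\top\nabla f(\cdot)$ and one proximal map of a multiple of $g_i$.

We use the following consequence of Qu and Richtárik (2016, Theorem 6.2 of the arXiv version). Let $M$ be the sum of a convex function with block smoothness constants $\lambda_e$ and a closed block-separable convex function. Run their accelerated method from $x^0$, sampling one block per step with probabilities $p_e$ and setting $\theta_0=\min_e p_e$. Then for $k\ge2$,

$$\mathbb E M(x^k)-M(x^\star)\le\frac4{(k-1)^2}\Big[\frac{M(x^0)-M(x^\star)}{\min_e p_e^2}+\sum_e\frac{\lambda_e}{2p_e^2}\|x^0_e-x_e^\star\|^2\Big].$$

**Lemma 2.2.** Suppose $M$ is $\mu/2$-strongly convex, and let $R=\sum_e(1+\sqrt{2\lambda_e/\mu})$. Then $O(rR)$ proximal block steps reduce the expected error by the factor $2^{-r}$.

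*Proof.* Take $p_e=(1+\sqrt{2\lambda_e/\mu})/R$. The bracket is at most $2R^2(M(x^0)-M(x^\star))$, so $\lceil4R\rceil+1$ steps halve the expected error. Repeat this $r$ times. ∎

## 3 Dimension-Dependent CD

### 3.1 Key lemma

Plain CD evaluates residuals at $\nabla f(A\alpha)$, the minimizer of $G_0$. We evaluate them at the mean of a Gibbs measure built from $G_0$ and the residuals seen so far. Densities are taken on the affine hull of $\operatorname{dom}f^*$.

**Algorithm 1 (one round with tempered residuals).** The input is an iterate $(\alpha,y)$ and a length $T$. Put $\tau=B^2/(\beta T^2)$ and $P_0=G_0$.

1. For $t=1,\dots,T$:
   - Let $w_t$ be the mean of the probability measure $\nu_{t-1}\propto e^{-P_{t-1}/\tau}$.
   - Draw $i=i_t$ from $p^{(t)}$ and evaluate its residual at $w_t$, obtaining $u_t$.
   - Put $h_t(w)=y_i-g_i(u_t)-w^\top A_i(u_t-\alpha_i)$.
   - Put $\omega_t=1/(Tp_i^{(t)})$ if $h_t(w_t)>0$, and $\omega_t=0$ otherwise.
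   - Put $\ell_t=\omega_t[h_t]_+$ and $P_t=P_{t-1}+\ell_t$.
2. Consider step lengths $\theta_t\ge0$ with $\sum_{t:i_t=i}\theta_t\le1$ for every $i$, and set
$$(\alpha_i^+,y_i^+)=(\alpha_i,y_i)+\sum_{t:i_t=i}\theta_t\big(u_t-\alpha_i,\ g_i(u_t)-y_i\big).$$
Choose $\theta$ to minimize $f(A\alpha^+)+\sum_i y_i^+$.
3. Return $(\alpha^+,y^+)$ and $\bar w=\frac1T\sum_t w_t$.

By convexity, $(\alpha^+,y^+)$ is an iterate. We write $\Phi^+$ for its value of $\Phi$.

**Lemma 3.1.** If the sampling is $(p_{\min},B)$-coherent and $T\ge4\ln(18n)/p_{\min}$, then

$$\mathbb E\,\Phi^+\le\Phi-\frac1{36}\,\mathbb E\,\Gamma(\bar w)+\frac{dB^2\ln T}{2\beta T^2}.$$

See Appendix A.1 for the proof. In the analysis of plain CD, $T$ steps leave an additive error of order $1/T$. The error here is smaller because the coordinate-wise gaps are nonnegative, which lets us truncate each cut $h_t$ at zero.

### 3.2 Strategy I: Tempered residuals

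**Theorem 3.2.** Let $f$ be $1/\beta$-smooth and each $g_i^*$ Lipschitz, with blocks of any dimension. Let the sampling be $(p_{\min},B)$-coherent, and let $\Phi_0\ge\varepsilon$ be an upper bound on the initial $\Phi$. Repeating Algorithm 1 produces a pair with $\mathbb E\,G(\alpha,w)\le\varepsilon$ after

$$O\left(\frac{\log n}{p_{\min}}\log\frac{2\Phi_0}{\varepsilon}+\sqrt{\frac{dB^2}{\beta\varepsilon}\,\log\Big(2+\frac{dB^2}{\beta\varepsilon}\Big)}\right)$$

residual evaluations.

*Proof.* Put $\epsilon_k=(71/72)^k\Phi_0$ and $x_k=dB^2/(\beta\epsilon_k)$. In round $k$, use the least integer $T_k\ge4\ln(18n)/p_{\min}$ such that $36x_k\ln T_k\le T_k^2$. The last term of Lemma 3.1 is then at most $\epsilon_k/72$.

By (1) and induction, the input of round $k$ has $\mathbb E\Phi\le\epsilon_k$. Since $\Phi^+\ge0$, the lemma also gives $\mathbb E\Gamma(\bar w)\le37\epsilon_k$. Stop at the first $k$ with $37\epsilon_k\le\varepsilon$, and return that round's input $\alpha$ with its $\bar w$.

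There are $O(\log(2\Phi_0/\varepsilon))$ rounds, and $T_k=O\big(\log n/p_{\min}+\sqrt{x_k\ln(2+x_k)}\big)$. The $x_k$ grow geometrically and are at most $38dB^2/(\beta\varepsilon)$. Summing gives the claim. ∎

**Corollary 3.3.** With $p_i=\frac1{2n}+\frac{s_i}{2S}$, expected gap $\varepsilon$ is reached after

$$O\big(n\log n\log K+\sqrt{dK\log(dK)}\big)$$

residual evaluations.

*Proof.* Start from $\alpha_i\in\partial g_i^*(-A_i^\top\nabla f(0))$ and $y_i=g_i(\alpha_i)$. This point minimizes the lower model of $\mathcal O_A$ obtained by linearizing $f$ at $0$. Smoothness then gives $\Phi\le\|A\alpha\|^2/(2\beta)\le K\varepsilon$. Apply the theorem with $B=4S$. ∎

**Remark 3.4.** The quantity $B^2/\beta$ plays the role of $n^2F^\circ$. Perekrestenko et al. use the second moment of $\|A_i\kappa_i\|/p_i$, whereas $B$ bounds its maximum over blocks and iterations. At a given iteration the two agree for their *adaptive* rule $p_i\propto\|A_i\kappa_i\|$. For their *importance* rule, both are at most $4S^2/\beta$.

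As in their proof, the certificate is the gap of a pair. Our $w$ is in general different from $\nabla f(A\alpha)$.

### 3.3 Strategy II: Multilevel sampling

Strategy I saves oracle calls, but computing its query points is expensive. With proximal maps this overhead can be removed. In this section $y_i=g_i(\alpha_i)$.

We make logarithmically many copies of each block and sample them at different rates. Rarely sampled copies carry a weak proximal term, and frequently sampled copies carry a strong one. We then raise all the rates to $1$, while moving the proximal centres towards the values predicted by each sample.

Put

$$J=\lceil\log_2n\rceil+1,\quad \eta=\frac1{10J},\quad\gamma=\eta+4\eta^2,\quad N=10J^2,\quad\Delta=\frac{\varepsilon}{1000J^2}.$$

Define $\mu>0$ and $H$ by

$$\mu H=\Delta,\qquad H=1+d\ln\Big(1+\frac{96n^3JS^2}{\beta\mu}\Big).$$

A solution exists by continuity, and it satisfies $H=O(d\log(ndK))$.

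A *copy* is a pair $e=(i,j)$ with $0\le j<J$. It inherits $A_e,g_e,\alpha_e,s_e$ from block $i$. A *state* $(q,\rho,c)$ gives each copy a rate $q_e$, a curvature $\rho_e$ and a centre $c_e$ in the unit ball.

Given a state, draw independent $\xi_e\sim\operatorname{Bernoulli}(q_e)$ and define

$$v(x)=A\alpha+\sum_{e:\xi_e=1}\frac{A_e(x_e-\alpha_e)}{q_e},$$

$$M_\xi(x)=f(v(x))-f(A\alpha)+\sum_{e:\xi_e=1}\frac{g_e(x_e)-g_e(\alpha_e)+\frac{\rho_e}2\|x_e-c_e\|^2}{q_e}.$$

For every copy, sampled or not, put

$$\pi_e(w)=\operatorname{prox}_{g_e/\rho_e}\big(c_e-A_e^\top w/\rho_e\big).$$

To *solve a state*, draw a fresh $\xi$ and apply Lemma 2.2 to $M_\xi$, starting from $x_e=\alpha_e$, with

$$r=\Big\lceil\log_2\Big(32n^3J\Big(1+\frac{98n^2S^2}{\beta\Delta}\Big)\Big)\Big\rceil .$$

This returns $\tilde x$ and $\tilde w=\nabla f(v(\tilde x))$. We use the schedule

$$q_e^{(k)}=\min\{1,\,2^{-j}(1-\gamma)^{-k}\},\qquad\rho_e^{(k)}=\mu2^{-j}(1-\eta)^{-k}.$$

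**Algorithm 2 (one multilevel round).** The input is $\alpha$. Put $c_e^{(0)}=\alpha_e$.

1. Solve $(q^{(0)},\rho^{(0)},c^{(0)})$, and keep the resulting $\tilde w$ as the certificate $w$.
2. For $k=1,\dots,N$, solve $(q^{(k)},\rho^{(k-1)},c^{(k-1)})$. Using the maps $\pi_e$ of this state, set
$$c_e^{(k)}=(1-\eta)c_e^{(k-1)}+\eta\,\pi_e(\tilde w)\qquad\text{for every copy }e.$$
3. Solve $(q^{(N)},\rho^{(N)},c^{(N)})$, in which all rates equal $1$. Return $w$ and $\alpha_i^+=\frac1J\sum_j\tilde x_{(i,j)}$.

**Lemma 3.5.** Algorithm 2 satisfies

$$\mathbb E\,\Phi^+\le\Phi-\frac1{8J}\,\mathbb E\,\Gamma(w)+7\Delta .$$

It uses $O\big(rJ^3(n+S/\sqrt{\beta\mu})\big)$ proximal block steps in expectation.

See Appendix A.2 for the proof.

**Theorem 3.6.** Let $f$ be $1/\beta$-smooth and each $g_i^*$ Lipschitz, with blocks of any dimension. Repeating Algorithm 2 produces a pair with $\mathbb E\,G(\alpha,w)\le\varepsilon$ using

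$$O\big((n+\sqrt{dK})\log^8(ndK)\big)$$

proximal block steps in expectation.

*Proof.* Start from the minimizer of $\nabla f(0)^\top A\alpha+\sum_i g_i(\alpha_i)+\frac{S^2}{2\beta}\|\alpha\|^2$. This takes $n$ steps. Since $\|A\alpha\|\le S\|\alpha\|$, smoothness and convexity give $\Phi\le nS^2/(2\beta)$.

By Lemma 3.5 and (1), the input of round $k$ has $\mathbb E\Phi\le e^{-k/(8J)}nK\varepsilon/2+56J\Delta$. The certificate of that round therefore satisfies

$$\mathbb E\Gamma(w)\le8J(\mathbb E\Phi+7\Delta)\le4JnK\varepsilon\, e^{-k/(8J)}+500J^2\Delta .$$

This is at most $\varepsilon$ for $k=\lceil8J\ln(8JnK)\rceil$. The step count follows from $r=O(\log(nK))$ and $S/\sqrt{\beta\mu}=O(J\sqrt{KH})$. ∎

## 4 Applications

### 4.1 Nonsmooth finite sums

Let $\phi_1,\dots,\phi_n$ be convex and $L$-Lipschitz on $\mathbb R^d$, and let $\mathcal W$ be a nonempty closed convex set. The problem

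$$\min_{w\in\mathcal W}\ \frac\lambda2\|w\|^2+\frac1n\sum_i\phi_i(w)$$

is the minimization of $\mathcal O_B$ with $A_i=-I$, $g_i^*=\phi_i/n$ and $\beta=\lambda$. Here $S=L$. Corollary 3.3 solves it with

$$\tilde O\big(n+L\sqrt{d/(\lambda\varepsilon)}\big)$$

evaluations of a value and a subgradient of a single $\phi_i$.

If there is no regularizer and $\mathcal W$ lies in the ball of radius $R$, take $\lambda=\varepsilon/R^2$ and target gap $\varepsilon/2$. The count becomes $\tilde O(n+\sqrt d\,LR/\varepsilon)$. The stochastic subgradient bound is $O((LR/\varepsilon)^2)$.

### 4.2 Structured and hinge-loss SVM

For a structured SVM, each $\phi_i$ is a maximum of affine functions, and a residual evaluation is one loss-augmented decoding. Strategy I lowers the number of decodings from $\tilde O(n+L^2/(\lambda\varepsilon))$ to the bound of Section 4.1.

For binary and multiclass hinge losses, the proximal maps are projections onto an interval or a simplex, so Strategy II applies. For a binary SVM with data of norm at most $1$, the expected running time is $\tilde O(nd+d\sqrt{d/(\lambda\varepsilon)})$.

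### 4.3 Computational costs

The table omits logarithmic factors.

| Method | Oracle | Number of calls |
|---|---|---|
| Plain CD, block Frank–Wolfe | residual | $n+K$ |
| Cutting planes | residual | $nd$ |
| **Strategy I** | residual | $n+\sqrt{dK}$ |
| Accelerated CD | proximal block step | $n+\sqrt{nK}$ |
| **Strategy II** | proximal block step | $n+\sqrt{dK}$ |

Strategy II has the per-step cost of accelerated CD (Qu and Richtárik, 2016, Section 5). It forms no $d\times d$ matrix and never evaluates $f^*$.

Strategy I also solves one convex line-search problem per round and computes one mean of a log-concave measure per call. Neither task queries any $g_i$. Each mean may be replaced by an average of $T^2$ independent draws (Remark A.1). Theorem 3.2 is thus a bound on oracle calls, and is relevant when those calls are the expensive resource.

## 5 Lower bounds

Both results use scalar blocks, $f(v)=\frac12\|v-b\|^2$, and $g_i$ equal to the indicator of $[-1,1]$. They are proved in Appendix A.3. The first shows that changing the sampling alone cannot give our rate.

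**Proposition 5.1.** For every even $n$ and every $T\ge1$, there is an instance with $d=2$ on which $T$ iterations of plain CD leave suboptimality at least $S^2/(32\beta T)$, whichever coordinates are chosen.

A *span method* knows $b$ and the column norms, but not the columns. At each step it chooses an index $i$ and a point $w$ in the span of $b$ and the columns revealed so far. These choices may be adaptive and random. If $A_i^\top w\ne0$, column $i$ is revealed; otherwise the method learns only that $A_i^\top w=0$. Its output is supported on revealed indices.

On these instances the class contains plain CD, accelerated CD and Algorithms 1 and 2, when they start at $0$ and every evaluation is charged. For Algorithm 1, note that $\nu_t$ is symmetric in the directions orthogonal to the span.

**Theorem 5.2.** Let $n\ge2d$ and $n\le T\le nd/48$. For every span method there is an instance on which its expected suboptimality after $T$ steps is at least $10^{-4}\,dS^2/(\beta T^2)$.

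Hence, within this class, $\sqrt{dK}$ is optimal up to logarithms for $n^2/d\lesssim K\lesssim n^2d$.

## 6 Discussion of the results

The $1/t$ gap rate goes back to Shalev-Shwartz and Zhang (2013), and for blocks to Lacoste-Julien et al. (2013). Osokin et al. (2016), Perekrestenko et al. (2017) and Salehi et al. (2018) improve its constant by adaptive selection.

Cutting-plane methods use $\tilde O(nd)$ evaluations (Nemirovski and Yudin, 1983). Dong et al. (2022) reduce this to $\tilde O(\sum_i d_i)$ when loss $i$ depends on only $d_i$ variables. The gain from Strategy I therefore concerns high-dimensional blocks. For scalar blocks, Strategy II is the relevant result.

Acceleration gives $\tilde O(n+\sqrt{nK})$ proximal steps (Fercoq and Richtárik, 2015; Qu and Richtárik, 2016; Shalev-Shwartz and Zhang, 2016). The bound of Song et al. (2021) has this order once the diameter of the dual domain, of order $\sqrt n$, is made explicit. Woodworth and Srebro (2016) show that it is optimal for general losses in sufficiently high dimension. Theorem 3.6 shows that it is not optimal when $d\ll n$.

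Agarwal et al. (2020) replaced $\sqrt n$ by $\sqrt d$ for least squares, and for linear models whose losses have second derivatives bounded above and below. Their result is the closest in form to ours. Liu et al. (2017) obtain a similar bound with a subsampled Newton method. Sparsification (Jambulapati et al., 2023) and interior-point methods (Liu et al., 2025) also exploit $d\ll n$. These approaches rely on linear-model structure, small blocks or second-order information.

Several of our ingredients are borrowed.

- The query points of Algorithm 1 are those of continuous exponential weights (Hazan et al., 2007).
- Combining Grünbaum's inequality with strong log-concavity to gain a factor $\sqrt d$ is an idea from Bubeck et al. (2020).
- Reoptimizing over cached residuals appears in Shah et al. (2015).
- Algorithm 2 draws on constraint sampling (Clarkson, 1995), growing samples (Daneshmand et al., 2016) and recentred growing regularization (Allen-Zhu, 2018).
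- Inequality (7) is a case of the tensorization of maximal correlation (Witsenhausen, 1975).

To our knowledge, Lemmas 3.1 and 3.5 and the resulting bounds for general losses are new.

**Conclusion.** The bound $\tilde O(n+\sqrt{dK})$ holds for arbitrary Lipschitz convex losses, with either subgradients or cheap proximal steps. Our comparisons are worst-case in $(n,d,K)$, and instance-dependent bounds for other methods can be smaller on particular inputs. The logarithmic overhead of Strategy II is large, and we claim no practical speedup. Optimality outside the class of span methods is not proved.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $P$ be closed and $\beta$-strongly convex, let $\nu\propto e^{-P/\tau}$, and let $X$ be an affine function. We use three standard facts.

**(a)** $\nu(X\ge\mathbb E_\nu X)\ge1/e$. This is Grünbaum's inequality for log-concave measures (Lovász and Vempala, 2007).

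**(b)** $\ln\mathbb E_\nu e^{-(X-\mathbb E_\nu X)}\le\tau\|\nabla X\|^2/(2\beta)$. Indeed, by Brascamp and Lieb (1976), $X$ has variance at most $\tau\|\nabla X\|^2/\beta$ under every exponential tilt of $\nu$.

**(c)** $\mathbb E_\nu P\le\min P+d\tau$. To see this, normalize $\min P=0$. Contracting towards the minimizer by a factor $s<1$ gives $\int e^{-P/\tau}\ge s^d\int e^{-sP/\tau}$. Jensen's inequality then gives $(1-s)\mathbb E_\nu P\le d\tau\ln(1/s)$. Let $s\uparrow1$.

Write $Z_t=\int e^{-P_t/\tau}$ and $V=\min P_T$. By coherence, each $\ell_t$ is Lipschitz with constant $B/T=\sqrt{\beta\tau}$.

**Step 1: one cut.** Let $X=\omega_th_t/\tau$ and $x=X(w_t)=\mathbb E_{\nu_{t-1}}X$. Then

$$\ln(Z_{t-1}/Z_t)=-\ln\mathbb E_{\nu_{t-1}}e^{-X_+}\ge0 .$$

By (b), this is at least $x-\frac12$, and hence at least $x/4$ when $x\ge\frac23$. For $0\le x\le\frac23$, fact (a) and $-\ln z\ge1-z$ show that it is at least $(1-e^{-x})/e\ge x/4$. Summing over $t$,

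$$\sum_t\ell_t(w_t)\le4\tau\ln(Z_0/Z_T). \tag{2}$$

**Step 2: the total change.** Let $w^\circ$ minimize $P_T$. The function $G_0$ is convex and nonnegative, and $\sum_t\ell_t$ is $B$-Lipschitz. Therefore

$$P_T\big(w^\circ+(u-w^\circ)/T\big)\le V+G_0(u)+\sqrt{\beta\tau}\,\|u-w^\circ\| .$$

Strong convexity and $G_0(w^\circ)\le V$ give

$$\|u-w^\circ\|\le\sqrt{2G_0(u)/\beta}+\sqrt{2V/\beta}.$$

Change variables to $u$ in $Z_T$; the Jacobian is at least $T^{-d}$. Jensen's inequality under $\nu_0$ and fact (c) yield

$$\tau\ln\frac{Z_0}{Z_T}\le V+d\tau\ln T+\sqrt{2d}\,\tau+\sqrt{2\tau V}\le2V+d\tau(\ln T+2). \tag{3}$$

**Step 3: the gap.** Given the history before $i_t$ is drawn, the expectation of $\ell_t(w_t)$ is $\frac1T\sum_{i=1}^nG_i(w_t)$. By Jensen's inequality and (c),

$$G_0(w_t)\le\mathbb E_{\nu_{t-1}}P_{t-1}\le\min P_{t-1}+d\tau\le V+d\tau .$$

Combining these with (2), (3) and the convexity of $\Gamma$ gives

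$$\mathbb E\Gamma(\bar w)\le9\,\mathbb EV+d\tau(4\ln T+9). \tag{4}$$

**Step 4: feasible step lengths.** Let $Q(\theta)$ be the change in $f(A\alpha)+\sum_i y_i$ produced by the formula in step 2 of Algorithm 1, for any $\theta\ge0$. It is convex, and $Q(0)=0$. Since $\ell_t=\max_{0\le\theta_t\le\omega_t}\theta_th_t$, Fenchel duality gives

$$V=-\min_{0\le\theta_t\le\omega_t}Q(\theta).$$

Put $W_i=\sum_{t:i_t=i}\omega_t$ and $W=\max\{1,\max_iW_i\}$. A minimizer divided by $W$ is feasible in Algorithm 1. So the decrease $D=\Phi-\Phi^+\in[0,\Phi]$ satisfies

$$V\le WD\le2D+(W-2)_+\Phi .$$

Let $a=Tp_{\min}$. The increments of $W_i$ lie in $[0,1/a]$ and have conditional means at most $1/T$. Hence $\mathbb Ee^{aW_i}\le e^{(e-1)a}$. Using $z_+\le e^{az}$,

$$\mathbb E(W-2)_+\le ne^{(e-3)a}\le ne^{-a/4}\le\tfrac1{18}.$$

Thus $9\,\mathbb EV\le18\,\mathbb ED+\Phi/2$. Insert this in (4) and use $\Phi\le\Gamma(\bar w)$:

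$$\mathbb E\Gamma(\bar w)\le36\,\mathbb ED+d\tau(8\ln T+18)\le36\,\mathbb ED+18\,d\tau\ln T .$$

The last inequality holds because $T\ge12$. Dividing by $36$ proves the lemma. ∎

**Remark A.1.** Suppose $w_t$ is the average of $T^2$ independent draws from $\nu_{t-1}$. Its expected distance from the mean is at most $\sqrt{d\tau/\beta}/T$. Inequality (2) still holds at the exact means, and the bound on $G_0(w_t)$ holds in expectation. So the right side of (4) grows by at most $d\tau$. The lemma is unchanged, since $8\ln T+20\le18\ln T$.

### A.2 Proof of Lemma 3.5

Fix the input $\alpha$. We use $n\le2^{J-1}<2n$ and $\eta\le\frac1{20}$ throughout.

**The schedule.** Since $(1-\gamma)^{-N}\ge e^J$, all rates $q^{(N)}_e$ equal $1$. For $1\le k\le N$, Bernoulli's inequality gives

$$\tfrac12\le1-\eta-4\eta^2N\le\frac{(1-\gamma)^k}{(1-\eta)^{k-1}}\le1 .$$

Consequently every state that is solved has $\rho_e\ge\mu q_e/2$, and has $\rho_e\le\mu q_e$ whenever $q_e<1$. We also have $\mu/(2n)\le\rho_e\le4^J\mu\le16n^2\mu$.

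**Cost.** Each $M_\xi$ is $\mu/2$-strongly convex, with block smoothness constants $s_e^2/(\beta q_e^2)$. The quantity $R$ of Lemma 2.2 therefore has mean at most $nJ+JS\sqrt{2/(\beta\mu)}$. A centre update costs $nJ$ steps, and there are $N+2$ solves. This proves the cost bound.

**The sampled dual.** For a state, define

$$\psi_e(w)=-\min_x\Big\{w^\top A_e(x-\alpha_e)+g_e(x)-g_e(\alpha_e)+\tfrac{\rho_e}2\|x-c_e\|^2\Big\},$$

$$P_\xi=G_0+\sum_e\frac{\xi_e}{q_e}\psi_e .$$

The minimum is attained at $\pi_e(w)$. Adding $M_\xi$ and $P_\xi$ leaves the Fenchel–Young gap of $f$ at $(v(x),w)$, plus the weighted suboptimalities of these minimizations. By strong convexity,

$$M_\xi(x)+P_\xi(w)\ge\frac\beta2\|w-\nabla f(v(x))\|^2+\sum_{e:\xi_e=1}\frac{\rho_e}{2q_e}\|x_e-\pi_e(w)\|^2 . \tag{5}$$

Let $\hat x$ minimize $M_\xi$, and put $\hat w=\nabla f(v(\hat x))$. The optimality conditions give $\hat x_e=\pi_e(\hat w)$ and $M_\xi(\hat x)+P_\xi(\hat w)=0$. Define the *value* of the state as

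$$\mathcal V(q,\rho,c)=-\mathbb E_\xi\min M_\xi=\mathbb E_\xi\min P_\xi .$$

Since $\psi_{(i,j)}\le G_i$, evaluating $P_\xi$ at the minimizer of $\Gamma$ shows that $\mathcal V\le J\Phi$.

We always have $\|v(x)-A\alpha\|\le8nS$. So $\hat w$ lies in a fixed ball of radius $8nS/\beta$. Each $\pi_e$ is Lipschitz with constant $s_e/\rho_e\le\Lambda:=2nS/\mu$.

**Lemma A.2.** Let $z_e:\mathbb R^d\to[-1,1]$ be $\Lambda$-Lipschitz functions that do not depend on $\xi$. Then

$$\mathbb E\sum_e\big[(\xi_e-q_e)z_e(\hat w)-q_ez_e(\hat w)^2\big]\le H .$$

If in addition every $z_e\ge0$, then

$$\mathbb E\sum_eq_ez_e(\hat w)\le2\,\mathbb E\sum_e\xi_ez_e(\hat w)+4H . \tag{6}$$

*Proof.* For $|z|\le1$ we have $\mathbb E\exp(z(\xi_e-q_e))\le\exp(q_ez^2)$. So at any fixed $w$, the exponential of the sum has mean at most $1$.

Take a net of the ball with mesh $1/(3nJ\Lambda)$ and at most $(1+96n^3JS^2/(\beta\mu))^d$ points. By Jensen's inequality, the expected maximum of the sum over the net is at most $H-1$. Moving to the nearest net point changes the sum by at most $1$.

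For (6), apply the first claim to $-z_e/2$ and use $z_e^2\le z_e$. ∎

**Lemma A.3.** The initial state satisfies $\mathbb E\Gamma(\hat w)\le4\mathcal V+20\Delta$.

*Proof.* Here $c_e=\alpha_e$ and $\rho_e=\mu q_e=\mu2^{-j}$. Testing $x=\alpha_e$ and a minimizer of the unregularized expression gives $\psi_e\ge[G_i-2\rho_e]_+$.

Put $z_e=\min\{1,\psi_e/(2\rho_e)\}$ for $j\ge1$, and $z_e=0$ for $j=0$. These functions are $\Lambda$-Lipschitz because $\psi_e$ is $2s_e$-Lipschitz. We claim that

$$G_i\le2\psi_{(i,0)}+4\mu\sum_{j\ge1}2^{-j}z_{(i,j)}+4\mu/n .$$

If $G_i>4\mu$, the first term suffices. If $G_i\le4\mu2^{-(J-1)}$, the last term suffices. Otherwise $4\mu2^{-l}<G_i\le8\mu2^{-l}$ for some $1\le l<J$. Then $z_{(i,j)}=1$ for all $j\ge l$, so the last two terms total at least $8\mu2^{-l}$.

Sum the claim over $i$, add $G_0$, and apply (6). Since $8\mu z_e\le4\psi_e/q_e$, we obtain

$$\mathbb E\Gamma(\hat w)\le4\,\mathbb EP_\xi(\hat w)+16\mu H+4\mu\le4\mathcal V+20\Delta.\qquad∎$$

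The next lemma is the main step. It shows that enlarging the sample raises the value by enough to pay for the stronger proximal term.

**Lemma A.4.** Let $(q,\rho)$ and $(q',\rho')$ be consecutive terms of the schedule. Let $\hat w$ be the exact dual solution for a fresh sample of the state $(q',\rho,c)$, and put $c_e'=(1-\eta)c_e+\eta\pi_e(\hat w)$. Then

$$\mathbb E\,\mathcal V(q',\rho',c')\ge\mathcal V(q,\rho,c)-3\eta\Delta .$$

*Proof.* Draw $\xi'$ with rates $q'$. Obtain $\xi$ by keeping each sampled copy independently with probability $q_e/q'_e$. Let $X_e$ and $Y_e$ be the values of $\pi_e$ at the exact dual solutions for $(q,\xi)$ and $(q',\xi')$ respectively, both with the same $\rho$ and $c$. Put

$$\bar Y_e=\mathbb E[Y_e\mid\xi'_e=1],\qquad b_e=\bar Y_e-\mathbb EY_e,$$

$$\sigma_e^2=\mathbb E\big[\|Y_e-\bar Y_e\|^2\mid\xi'_e=1\big],\qquad \Sigma=\sum_e\rho_e\sigma_e^2 .$$

For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

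*Gain from the larger sample.* We have $\mathbb E[\xi_e/q_e\mid\xi']=\xi'_e/q'_e$. Apply (5) to the sample $\xi$, with its own minimizer $\hat x$ and with the dual solution for $\xi'$. Taking expectations,

$$\mathcal V(q',\rho,c)-\mathcal V(q,\rho,c)\ge\sum_e\frac{\rho_e}2\,\mathbb E\big[\|X_e-Y_e\|^2\mid\xi_e=1\big].$$

We next show that, for any functions $X(\xi)$ and $Y(\xi')$,

$$\mathbb E\|X-Y\|^2\ge\operatorname{Var}Y-\operatorname{Var}\mathbb E[Y\mid\xi]\ge\gamma\operatorname{Var}Y. \tag{7}$$

The first inequality holds because conditional expectation is the best predictor. For the second, expand $Y$ in the orthogonal products of the variables $\xi'_e-q'_e$ with $q'_e<1$. For these copies $q_e=(1-\gamma)q'_e$, and

$$\mathbb E[\xi'_e-q'_e\mid\xi]=\frac{1-q'_e}{1-q_e}(\xi_e-q_e).$$

The right side has variance at most $(1-\gamma)q'_e(1-q'_e)$. Conditioning on $\xi$ therefore keeps the products orthogonal and multiplies the squared norm of each nonconstant one by at most $1-\gamma$. This proves (7).

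Conditioning on $\xi_e=1$ forces $\xi'_e=1$ and leaves the other pairs independent. So (7) applies conditionally, and

$$\mathcal V(q',\rho,c)-\mathcal V(q,\rho,c)\ge\frac\gamma2\,\Sigma . \tag{8}$$

*Loss from the new proximal term.* The centre $c'$ is built from an independent copy of $Y$. For fixed $x$,

$$\mathbb E\|x-c'_e\|^2\le(1-\eta)\|x-c_e\|^2+\eta\|x-\mathbb EY_e\|^2+\eta^2\operatorname{Var}Y_e .$$

Use the minimizer $x_e=Y_e$ of the state $(q',\rho,c)$ as a trial point in the state $(q',\rho',c')$. Since $\rho'=\rho/(1-\eta)$,

$$\mathcal V(q',\rho,c)-\mathbb E\mathcal V(q',\rho',c')\le\sum_e\frac{\rho_e}{2(1-\eta)}\Big[\eta\big(\sigma_e^2+\|b_e\|^2\big)+\eta^2\operatorname{Var}Y_e\Big]. \tag{9}$$

*Bias and variance.* If $q'_e=1$, then $b_e=0$ and $\operatorname{Var}Y_e=\sigma_e^2$. Let $U$ be the set of the remaining copies. On $U$ we have $\rho_e=\mu'q'_e$ for one common $\mu'\le\mu$.

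Apply Lemma A.2 with $z_e=b_e^\top\pi_e/2$. Since $\mathbb E[(\xi'_e-q'_e)Y_e]=q'_eb_e$ and $|z_e|\le\|b_e\|/2\le1$, we get

$$\big(\tfrac12-\tfrac14\big)\sum_eq'_e\|b_e\|^2\le H .$$

Next apply (6) with $z_e=\|\pi_e-\bar Y_e\|^2/4$ on $U$ and $z_e=0$ elsewhere. This gives

$$\sum_{e\in U}q'_e\operatorname{Var}Y_e\le2\sum_{e\in U}q'_e\sigma_e^2+16H .$$

Hence $\sum_e\rho_e\|b_e\|^2\le4\Delta$ and $\sum_e\rho_e\operatorname{Var}Y_e\le2\Sigma+16\Delta$. The right side of (9) is therefore at most

$$\frac{\eta+2\eta^2}{2(1-\eta)}\Sigma+\frac{2\eta+8\eta^2}{1-\eta}\Delta\le\frac\gamma2\Sigma+3\eta\Delta .$$

Together with (8), this proves the lemma. ∎

**Inexact solves.** The expected initial error of a solve is at most $2\sum_e\rho_e+\mathcal V$. Its expected final error is therefore at most

$$\zeta:=2^{-r}J(32n^3\mu+\Phi).$$

By (5), $\mathbb E\|\tilde w-\hat w\|\le\delta:=\sqrt{2\zeta/\beta}$. This error enters in two places.

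First, replacing $\hat w$ by $\tilde w$ moves $c'_e$ by at most $\eta s_e\|\tilde w-\hat w\|/\rho_e$. The value $\mathcal V$ is $2\rho'_e$-Lipschitz in $c'_e$. Each stage thus loses at most $2\eta JS\delta/(1-\eta)\le S\delta/4$ more in expectation.

Second, $v(\tilde x)-A\alpha\in\partial G_0(\tilde w)$ has norm at most $8nS$, and $\sum_{i=1}^nG_i$ is $2S$-Lipschitz. So the certificate satisfies $\mathbb E\Gamma(\tilde w)\le\mathbb E\Gamma(\hat w)+9nS\delta$.

**Conclusion of the proof.** In the last state all rates equal $1$. Convexity then gives $J(\Phi^+-\Phi)\le M_\xi(\tilde x)$. Combine this with Lemma A.3, with $N$ applications of Lemma A.4, and with the error bounds above. Since $9n/4+N/4\le14n$,

$$J(\Phi-\mathbb E\Phi^+)\ge\tfrac14\mathbb E\Gamma(w)-(5+3J)\Delta-\zeta-14nS\delta .$$

By the AM–GM inequality and the choice of $r$,

$$\zeta+14nS\delta\le\Delta+\zeta\Big(1+\frac{98n^2S^2}{\beta\Delta}\Big)\le2\Delta+\frac\Phi8 .$$

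Finally use $\Phi\le\Gamma(w)$, divide by $J$, and note that $(7+3J)/J\le7$. ∎

### A.3 Proofs of the lower bounds

**Proof of Proposition 5.1.** Choose an acute angle $\vartheta$ with $\sin^2\vartheta=1/(4T)$. Let half of the columns be $(\cos\vartheta,\sin\vartheta)$ and half be $(-\cos\vartheta,\sin\vartheta)$. Put $h=n\sin\vartheta$ and $b=(0,h)$. Then $S=n$, $\beta=1$, and the all-ones vector has objective value $0$.

A step along a column $a$ maps $z=b-A\alpha$ to $z-\theta aa^\top z$ for some $\theta\in[0,1]$. Hence $\|z\|\le h$ throughout. The bound $|z_1|\le h\tan\vartheta$ is also preserved, because the new first entry has absolute value at most

$$(1-\theta\cos^2\vartheta)|z_1|+\theta h\cos\vartheta\sin\vartheta .$$

It follows that $|a^\top z|\le2h\sin\vartheta$. Each step therefore lowers $z_2$ by at most $2h\sin^2\vartheta=h/(2T)$. After $T$ steps we have $z_2\ge h/2$, so the objective is at least $h^2/8=n^2/(32T)$. ∎

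**Proof of Theorem 5.2.** We hide copies of the classical chain quadratic among useless columns. Put $k=\lceil11T/n\rceil$, so that $k\le12T/n\le d/4$. Put $m=\lfloor(d-1)/(2k)\rfloor\ge d/(4k)$.

Choose orthonormal vectors $z_0$ and $z_{c,l}$ for $1\le c\le m$ and $0\le l<2k$. Let $b=\sum_cz_{c,0}$. Chain $c$ consists of the columns $z_{c,l-1}-z_{c,l}$ for $1\le l<2k$. All other columns equal $\sqrt2\,z_0$. Permute the $n$ columns uniformly at random. Then $S^2=2n^2$ and $\beta=1$.

By the span condition, the columns of each chain are revealed in order. The $2k$ entries of $b-A\alpha$ that belong to a chain always sum to $1$. At the optimum they are equal, and they contribute $1/(4k)$ to the objective. If the $k$-th column of the chain is unrevealed, at most $k$ of them are nonzero, and they contribute at least $1/(2k)$.

Fix a chain, the method's random bits, and the positions of all other chains. Suppose the first $k$ columns of this chain are revealed within $T$ steps. Their $k$ reveal times determine every answer up to the last of those times, and hence determine the positions of those columns.

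Chain columns occupy at most $n/2$ positions, so any given $k$-tuple of positions has probability at most $(2/n)^k$. The probability that the $k$-th column is revealed is therefore at most

$$\binom Tk\Big(\frac2n\Big)^k\le\Big(\frac{2eT}{kn}\Big)^k\le\frac12 .$$

Summing over the chains, the expected suboptimality is at least

$$\frac m{8k}\ge\frac d{32k^2}\ge\frac{dS^2}{9216\,T^2}.$$

Some fixed permutation attains at least this average. ∎
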